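# Understanding the Stability of Pretrained Predictors Through a Single Comparison

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear predictor trained on top of a pretrained auto-encoder can be modeled by Tikhonov regularization. Yao *et al.* showed that this model is uniformly hypothesis stable: replacing one of $n$ examples moves the predictor, in the Tikhonov seminorm, by at most $L\Lambda_\phi/(\lambda n)+O(\sqrt{\Lambda_\varepsilon/n})$. In this article, we prove their theorem by one comparison of objective values. If two minimizers were farther apart than the claimed bound, pulling them together to exactly that distance would lower the sum of their objectives. The argument uses no Bregman divergence, gradient, strong convexity lemma, or limit. It keeps the leading constant and makes the second term explicit. We also show that each term is attained and that the same comparison handles fine-tuning.**

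***Index Terms*— Algorithmic stability, auto-encoder, Tikhonov regularization, unsupervised pretraining.**

## I. Introduction

UNSUPERVISED pretraining often improves the test performance of a deep network, and the experiments of Erhan *et al.* [1] attribute this to regularization. Yao *et al.* [2] gave a theoretical account in which the product of the pretrained weights acts as a Tikhonov matrix. Their main theorem [2, Th. 1] bounds the stability of the resulting predictor in terms of the reconstruction residual. Liu *et al.* [3] had shown how stability of the learned hypothesis leads to generalization bounds.

Several methods are available for proving such a theorem. Bousquet and Elisseeff [4, Sec. 5] moved two minimizers toward each other by a fraction $t$ of their difference, and they also developed the Bregman divergence method used in [2]. Wibisono *et al.* [5] worked with the midpoint, $t=1/2$. This is elementary, but here it loses a factor of two in the leading term. The shortest method we know of that keeps the constant is the strong convexity argument of Shalev-Shwartz *et al.* [6], in its textbook form [7, Sec. 13.3]. It rests on a lemma about quadratic growth at a minimizer, which is proved by a limit or a first-order optimality condition.

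We borrow the motion from [4], and the splitting of an input into reconstruction and residual from [2]. Our contribution is the choice of where to stop: *when the distance between the two predictors equals the bound to be proved*. The saving in the penalty then exceeds the cost in the loss by a perfect square. This removes both the growth lemma and the quadratic inequality that the other methods must solve at the end. We do not know of an earlier use of this choice.

Section II describes the model. Section III states the results, and Section IV proves them and compares the proof with earlier methods. Section V gives examples that attain each term of the bound. Section VI concludes.

## II. Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. Examples $z=(x,y)$ lie in a domain $\mathcal Z\subset\mathbb R^c\times\mathbb R$.

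### A. Unsupervised Pretraining

Pretraining fixes the weights $W^{(1)},\dots,W^{(k)}$ of an encoder with activation $\phi$. The Tikhonov matrix and the representation of $x$ are

$$W=W^{(k)}\cdots W^{(1)}\in\mathbb R^{d\times c},\qquad \Phi(x)=\phi\big(W^{(k)}\cdots\phi(W^{(1)}x)\big).$$

The residual $\varepsilon(x)$ is defined by

$$x=W^\top\Phi(x)+\varepsilon(x).\tag{1}$$

No assumption is made on the rank of $W$.

### B. Learning the Predictor

Let $\ell(v,z)=\ell(y,\langle v,x\rangle)\ge0$ be the loss, and let $\lambda>0$. For a sample $S=(z_1,\dots,z_n)$, the predictor $v_S$ is any minimizer of

$$F_S(v)=\frac1n\sum_{j=1}^n\ell(v,z_j)+\lambda\|Wv\|^2\tag{2}$$

over a fixed convex set $K\subset\mathbb R^c$. The choice $K=\mathbb R^c$ gives [2, eq. (10)]. As in [2], minimizers are assumed to exist. The sample $S^i$ is obtained from $S$ by putting $z_i'\in\mathcal Z$ in place of $z_i$.

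The hypothesis class $H\subset K$ is any set containing the learned predictors. It need not be convex or bounded.

*Definition 1 ($L$-admissibility [2], [4]):* The loss is $L$-admissible on $H$ if

$$|\ell(v,z)-\ell(v',z)|\le L|\langle v-v',x\rangle|\qquad\text{for all }v,v'\in H,\ z\in\mathcal Z.$$

## III. A Small Residual Keeps the Learned Predictor Stable

We first keep the pretrained weights fixed. The following is [2, Th. 1] with its second term written out.

*Theorem 1:* Let the loss be convex in $v$, and let it be $L$-admissible and at most $M$ on $H$. Suppose that $\|\Phi(x)\|\le\Lambda_\phi$ and $\|\varepsilon(x)\|\le\Lambda_\varepsilon$ on $\mathcal Z$. Then, for all $S\in\mathcal Z^n$, all $i$, and all $z_i'\in\mathcal Z$,

$$\|W(v_S-v_{S^i})\|\le\frac{L\Lambda_\phi}{\lambda n}+\sqrt{\frac{\min\{LD\Lambda_\varepsilon,\,M\}}{\lambda n}},\tag{3}$$

where $D=\|v_S-v_{S^i}\|\le\operatorname{diam}H$.

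The second term is at most $\sqrt{LD/\lambda}\,\sqrt{\Lambda_\varepsilon/n}$. This is the term $O(\sqrt{\Lambda_\varepsilon/n})$ of [2] with the same implied constant, because the $O(\Lambda_\varepsilon)$ in [2, eq. (17)] stands for the Cauchy–Schwarz bound $2LD\Lambda_\varepsilon$. The entry $M$ is a small improvement: it gives the rate $n^{-1/2}$ uniformly over samples even when $H$ is unbounded. Section V shows that the implied constant cannot depend on $L$, $M$, $\lambda$, $\Lambda_\phi$, and $W$ alone.

We next allow the weights to be fine-tuned. Let $\Theta$ be a set of network parameters containing the pretrained ones. For $\theta\in\Theta$, write $W_\theta$ and $\varepsilon_\theta$ for the corresponding matrix and residual. The model of [2, eq. (9)] minimizes

$$G_S(v,\theta)=\frac1n\sum_{j=1}^n\ell\big(y_j,\langle v,x_j-\varepsilon_\theta(x_j)\rangle\big)+\lambda\|W_\theta v\|^2$$

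over $K\times\Theta$.

*Corollary 1:* Let each $\ell(y,\cdot)$ be convex and $L$-Lipschitz on $\mathbb R$. Suppose that $\|\Phi(x)\|\le\Lambda_\phi$, $\|\varepsilon_\theta(x)\|\le\Lambda_\varepsilon$, and $\|W_\theta-W\|\le\rho$ for all $z\in\mathcal Z$ and $\theta\in\Theta$. If $(u,\theta)$ minimizes $G_S$, $(u',\theta')$ minimizes $G_{S^i}$, and $\|u\|,\|u'\|\le R$, then

$$\|W(u-u')\|\le\frac{L\Lambda_\phi}{\lambda n}+3\sqrt{\frac{2\eta}{\lambda}},\qquad \eta=LR\Lambda_\varepsilon+\lambda R^2\big(2\|W\|\rho+\rho^2\big).$$

This bound has the form of [2, Lemma 2]. The radius $R$ and the Lipschitz condition on all of $\mathbb R$ are assumptions we add to obtain explicit constants. Theorem 1 uses neither.

## IV. Proofs

### A. Proof of Theorem 1

Put $u=v_S$, $u'=v_{S^i}$, $\Delta=u'-u$, and $r=\|W\Delta\|$. Call the two terms on the right of (3) $a$ and $b$, and let $\alpha=a+b$. Suppose that $r>\alpha$.

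Let $\delta(z)=\ell(u',z)-\ell(u,z)$. By admissibility and (1),

$$|\delta(z)|\le L\,|\langle W\Delta,\Phi(x)\rangle+\langle\Delta,\varepsilon(x)\rangle|\le L\Lambda_\phi r+LD\Lambda_\varepsilon.$$

Since also $|\delta(z)|\le M$ and $b\le r$, we have

$$|\delta(z)|\le\lambda n(ar+b^2)\le\lambda n\alpha r.\tag{4}$$

Now pull the predictors together to distance $\alpha$ by setting

$$p=u+t\Delta,\qquad p'=u'-t\Delta,\qquad t=\frac{r-\alpha}{2r}\in\Big(0,\frac12\Big].$$

Then $p,p'\in K$, $p+p'=u+u'$, and $\|W(p'-p)\|=\alpha$.

By convexity, $\ell(p,z)\le\ell(u,z)+t\delta(z)$ and $\ell(p',z)\le\ell(u',z)-t\delta(z)$. The examples shared by $S$ and $S^i$ cancel, so the sum of the two empirical losses rises by at most

$$\frac tn\big(\delta(z_i)-\delta(z_i')\big)\le2t\lambda\alpha r=\lambda\alpha(r-\alpha).$$

By the parallelogram law, $\|Wv\|^2+\|Wv'\|^2=\frac12\|W(v+v')\|^2+\frac12\|W(v-v')\|^2$, the sum of the two penalties falls by exactly $\frac\lambda2(r^2-\alpha^2)$. Subtracting this saving from the cost gives

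$$F_S(p)+F_{S^i}(p')\le F_S(u)+F_{S^i}(u')-\frac\lambda2(r-\alpha)^2.\tag{5}$$

This is impossible, because $u$ minimizes $F_S$ and $u'$ minimizes $F_{S^i}$. ∎

### B. Proof of Corollary 1

The derivation of (5) did not use the optimality of $u$ and $u'$. We apply it to the present pair, with $b^2=L\|u-u'\|\Lambda_\varepsilon/(\lambda n)$ so that $M$ is not needed. Since $\|u-u'\|\le2R$, we have $b\le\sqrt{2\eta/\lambda}$. If $r\le\alpha$, the claim follows, so assume $r>\alpha$.

For $\|v\|\le R$, the hypotheses give $|G_S(v,\theta)-F_S(v)|\le\eta$. Both $u$ and $p$ lie in this ball, so

$$F_S(u)\le G_S(u,\theta)+\eta\le G_S(p,\theta)+\eta\le F_S(p)+2\eta.$$

Likewise, $F_{S^i}(u')\le F_{S^i}(p')+2\eta$. By (5), $\frac\lambda2(r-\alpha)^2\le4\eta$. Hence $r\le a+b+2\sqrt{2\eta/\lambda}\le a+3\sqrt{2\eta/\lambda}$. ∎

### C. Comparison With Earlier Methods

All the methods in Table I estimate $\delta(z)$, cancel the shared examples, and use a quadratic identity for the penalty. The table lists what else each one needs. Only the first was published for this theorem. The next three are the standard methods adapted to it.

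TABLE I. Further Steps Needed by Each Method

| Method | Use of optimality | Final step | Leading term |
|---|---|---|---|
| Bregman divergence [2] | Vanishing gradients, with additivity and nonnegativity of the divergence | Solve $r^2\le ar+b^2$ | $a$ |
| Strong convexity [6], [7] | Quadratic growth lemma, restated for a seminorm | Solve $r^2\le ar+b^2$ | $a$ |
| Motion of [4], $t\to0$ | A family of comparisons and a limit | Solve $r^2\le ar+b^2$ | $a$ |
| Midpoint [5] | One comparison | Solve $r^2\le2ar+2b^2$ | $2a$ |
| Section IV-A | One comparison | None | $a$ |

The midpoint method does not prove Theorem 1: when $\Lambda_\varepsilon=0$, there is no second term to absorb its extra factor of two.

## V. Each Term of the Bound Is Attained

Consider one ReLU layer with $W=(1,0)$. For $x\in\mathbb R^2$ with $x_1\ge0$, we have $\Phi(x)=x_1$ and $\varepsilon(x)=(0,x_2)$. Take $K=\mathbb R^2$, $\ell(v,z)=|y-\langle v,x\rangle|$, $\lambda=1/2$, and $n\ge3$.

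In both examples below, $\mathcal Z$ consists of the three listed points and $F_{S^i}(v)=F_S(-v)$. We may therefore take $v_{S^i}=-v_S$. On the segment $H$ joining these two predictors, the hypotheses hold with $L=1$, $M=2$, and $\Lambda_\phi=1$.

### A. The First Term

Let the $n-1$ shared examples be $((0,0),0)$, and let $z_i=((1,0),1)$ and $z_i'=((1,0),-1)$. Then $\Lambda_\varepsilon=0$, and

$$F_S(v)=\frac{|1-v_1|}{n}+\frac{v_1^2}{2}$$

is minimized at $v_S=(1/n,0)$. Thus $\|W(v_S-v_{S^i})\|=2/n=L\Lambda_\phi/(\lambda n)$, and (3) is an equality.

### B. The Second Term

Fix $s>0$. Let the shared examples be $((1,-s/\sqrt n),0)$, and let $z_i=((0,s),1)$ and $z_i'=((0,s),-1)$. Then $\Lambda_\varepsilon=s$. Write $v=(w,\sigma/s)$. Since $(n-1)/n\ge1/\sqrt n$,

$$\begin{aligned}
F_S(v)&=\frac{n-1}{n}\Big|w-\frac{\sigma}{\sqrt n}\Big|+\frac{|1-\sigma|}{n}+\frac{w^2}{2}\\
&\ge\frac1{\sqrt n}\Big(\frac{\sigma}{\sqrt n}-w\Big)+\frac{1-\sigma}{n}+\frac{w^2}{2}
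=\frac1{2n}+\frac12\Big(w-\frac1{\sqrt n}\Big)^2.
\end{aligned}$$

The value $1/(2n)$ is attained at $v_S=(1/\sqrt n,\,1/s)$, and every minimizer has $w=1/\sqrt n$. Hence

$$\|W(v_S-v_{S^i})\|=\frac{2}{\sqrt n}.$$

Here $LD\Lambda_\varepsilon\ge2=M$, so this distance equals the second term of (3).

The distance exceeds the first term $2/n$ by a positive amount that does not depend on $s$. Letting $s\to0$ shows that no bound $L\Lambda_\phi/(\lambda n)+C\sqrt{\Lambda_\varepsilon/n}$ holds with $C$ determined by $L$, $M$, $\lambda$, $\Lambda_\phi$, and $W$ alone. Every proof must therefore involve a further scale, such as $D$.

## VI. Conclusion

We have proved the stability theorem of Yao *et al.* from the definition of convexity, the Cauchy–Schwarz inequality, and the parallelogram law. Moving the two predictors to the claimed distance gives the optimal leading constant in one comparison. The proof covers nonsmooth losses, convex constraints, and singular Tikhonov matrices without change, and the square left over in (5) also controls the effect of fine-tuning.
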